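# STABILITY OF PER-CATEGORY DOMAIN-ADVERSARIAL TRAINING: AN EXACT CRITERION FOR TRANSLATION ENCODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In f-domain-adversarial learning, an example's predicted category selects the head that judges its domain. This paper asks which feature distributions such a domain classifier keeps aligned, whatever the categories are. The setting is population-level backpropagation with a smooth divergence and a smooth, positive, light-tailed feature density in dimension at least two. The encoder translates the target features, and the heads are linear in a fixed hidden layer.

For nondegenerate real-analytic heads, and for generic two-layer Leaky-ReLU heads wider than the dimension, the answer is exact. The zero-error equilibrium is stable under best-response training for every nondegenerate object classifier if and only if the heads represent the score of the density exactly. Otherwise, a single classifier makes it unstable for all such divergences and all constant learning rates, momenta and aggressive extra steps. The Leaky-ReLU heads meet the criterion for no density, and two categories suffice for instability unless the density is Gaussian.

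With affine heads, destabilizing a compactly supported size-δ perturbation of the Gaussian log-density takes Θ(1/δ) categories. At any finite learning-rate ratio, affine heads are stable for all linear classifiers exactly when the features are centered Gaussian.

## References Cited

1. D. Acuna Marrero, G. Zhang, M. Law, S. Fidler, U.S. Patent 11,989,262 B2, 2024.
2. D. Acuna, G. Zhang, M. Law, S. Fidler, "f-Domain-adversarial learning: theory and algorithms," ICML 2021.
3. D. Acuna, M. Law, G. Zhang, S. Fidler, "Domain adversarial training: a game perspective," ICLR 2022.
4. V. Nagarajan, J. Z. Kolter, "Gradient descent GAN optimization is locally stable," NeurIPS 2017.
5. L. Mescheder, A. Geiger, S. Nowozin, "Which training methods for GANs do actually converge?" ICML 2018.
6. T. Fiez, L. Ratliff, "Local convergence analysis of gradient descent ascent with finite timescale separation," ICLR 2021.
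7. G. Zhang, P. Poupart, Y. Yu, "Optimality and stability in non-convex smooth games," JMLR, 2022.
8. W. Lee, H. Yu, H. Yang, "Reparameterization gradient for non-differentiable models," NeurIPS 2018.
9. L. Baird, "Residual algorithms: reinforcement learning with function approximation," ICML 1995.
10. J. Mairhuber, "On Haar's theorem concerning Chebychev approximation problems having unique solutions," Proc. AMS, 1956.
11. I. Babuška, A. Aziz, "On the angle condition in the finite element method," SIAM J. Numer. Anal., 1976.
12. J. Kieffer, "Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function," IEEE Trans. Inf. Theory, 1983.
13. M. Leshno, V. Lin, A. Pinkus, S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," Neural Networks, 1993.

## CROSS-REFERENCE TO RELATED DOCUMENTS

This is an independent mathematical study of the training system in [1], also described in [2]. It is not a patent application.

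## BACKGROUND

The system in [1] trains an encoder, an object classifier and a domain classifier. The domain classifier has one output per category, and the argmax of the object classifier selects which output is used. Theorem 4 of [1] identifies perfect adaptation as a Stackelberg equilibrium, assuming among other things that the domain classifier can represent the optimal discriminator. Aggressive extra-gradient is then proposed for finding that equilibrium.

Existing theory suggests that training should at least be able to stay there. Under regularity assumptions, a single discriminator gives local stability for absolutely continuous distributions [4], and gradient penalties extend this to singular ones [5]. Strict Stackelberg equilibria are stable under sufficient timescale separation [6], and aggressive extra steps enlarge the stability region [7]. The closest analysis of the present system is [3], which obtains local convergence at strict local Nash equilibria.

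These results take the updates to be gradients of the objective. For per-category heads they are not, because backpropagation ignores the examples that cross a decision boundary. Such boundary terms are known in variational inference [8], and omitting part of a gradient is a known cause of divergence in reinforcement learning [9]. Neither fact says when the omission is harmless. One might expect reasonably accurate heads to be enough. We show that, for stability over all classifiers, they must be exact to first order in the domain shift. We know of no earlier treatment of this question.

Two classical ideas guide the constructions. Interpolation in dimension at least two has degenerate node configurations [10], and interpolants can have large gradients on flat triangles [11].

## BRIEF DESCRIPTION OF THE DRAWINGS

FIG. 1 shows the destabilizing category of Theorem 1 in the plane. It consists of three small balls and a thin layer.

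```
            region R          |
      o        o        o     |
     nearly collinear balls   |
                              |#
                              |#  layer of width t over Q
                              |#
                              |--> ν
                    FIG. 1
```

## DETAILED DESCRIPTION

We first reduce best-response stability to a $d\times d$ matrix $M$. Theorem 1 treats the Leaky-ReLU heads of [1], and Theorem 2 gives the exact criterion. Theorem 3 counts the categories needed, and Theorem 4 treats finite learning rates. We close with a global example and a repair.

### Task and Training Dynamics

Let $p=e^{-U}$ be a density on $\mathbb R^d$, with $U$ smooth. Assume that $p$ and its first two derivatives decay faster than every exponential, as they do for Gaussian mixtures. The *score* is $s=\nabla U$, and we write $s_v=v\cdot s$. "Mass" means probability under $p$.

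An input is a pair $(\xi,e)$ with $\xi\sim p$. The background coordinate $e$ is $0$ in the source domain and $1$ in the target domain. The label is $h(\xi)\in\{1,\dots,k\}$, and $C_j=h^{-1}(j)$ is the $j$-th *cell*. The encoder is
$$g_\theta(\xi,e)=\xi+e\theta,\qquad \theta\in\mathbb R^d,$$
and the object classifier is $h$ itself. The source error is always zero, and the target error is zero at $\theta=0$. The argmax passes no adversarial gradient to the object classifier, so we keep that classifier fixed.

The head for category $j$ is $u_j\cdot\psi(z)$. The components of $\psi=(\psi_1,\dots,\psi_N)$ are linearly independent and locally Lipschitz, and $\psi_1=1$. Their span is $\mathcal F$. We assume that $\psi$ and its $d\times N$ gradient matrix $\nabla\psi$ grow at most linearly, and that $\int\nabla\psi\,p$ has rank $d$. Two kinds of head are considered.

- An *analytic head* has real-analytic $\psi$, with $\nabla\psi$ of rank $d$ somewhere. Examples include generic tanh layers of width at least $d$, and the *affine head* $\psi=(1,z)$.
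- A *rectified head* has $\psi=(1,\sigma(a_1\cdot z+b_1),\dots,\sigma(a_m\cdot z+b_m))$, where $\sigma$ is a Leaky-ReLU with negative-side slope in $(0,1)$. The $m$ kink hyperplanes are distinct, and any $m-1$ of the $a_i$ span $\mathbb R^d$. This holds for almost all weights when $m>d$.

Let $\varphi$ generate the divergence, and let it be $C^2$ near $1$ with $\varphi''(1)>0$. Let $A$ be the output activation, centered so that $A(0)=\varphi'(1)$, and put $B=\varphi^*\circ A$. Assume that $A$ and $B$ are $C^2$, that their first two derivatives grow at most exponentially, and that $A'(0)\ne0$. Then $A(0)=B(0)$, and
$$\alpha:=A'(0)=B'(0),\qquad \kappa:=B''(0)-A''(0)=\alpha^2/\varphi''(1)>0.$$
"Divergence" will mean such a choice. KL, reverse KL, Jensen–Shannon and Pearson $\chi^2$ are included, while total variation is not.

The adversarial term $d_{s,t}$ of [1] is
$$V(\theta,u)=\sum_j\int_{C_j}\big[A(u_j\cdot\psi)\,p(z)-B(u_j\cdot\psi)\,p(z-\theta)\big]\,dz.$$
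Backpropagation differentiates the selected head and treats the selection as constant. With learning-rate ratio $\tau>0$, it gives
$$\dot\theta=\sum_j\int_{C_j}B'(u_j\cdot\psi)\,(\nabla\psi)u_j\,p(z-\theta)\,dz,\qquad \dot u=\tau\nabla_uV.\tag{1}$$

For a measurable set $K$, define
$$G_K=\int_K\nabla\psi\,p,\qquad H_K=\int_K\psi\psi^{\top}p,\qquad S_K=\int_K\psi s^{\top}p.$$
Let $\Pi_Kf\in\mathcal F$ be the least-squares fit of $f$ on $K$, defined by $\int_K(f-\Pi_Kf)\psi\,p=0$. The fit and its gradient are unique almost everywhere on $K$. Define $M_K$ and $M$ by
$$M_Kv=\int_K\nabla(\Pi_Ks_v)\,p,\qquad M=\sum_jM_{C_j}.$$
When $H_K$ is invertible, $M_K=G_KH_K^{-1}S_K$. A classifier is *nondegenerate* if every $H_{C_j}$ is invertible. For analytic heads, this just means that every cell has positive mass.

Integration by parts gives $G_{\mathbb R^d}=S_{\mathbb R^d}^{\top}$. Hence the single-head matrix $M_0:=M_{\mathbb R^d}$ is symmetric positive definite.

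Collect the cell matrices into a block row $G$, a block diagonal $H$ and a block column $S$. Since $p(z-\theta)=p(z)(1+s_\theta(z))$ to first order, the linearization of (1) at $w=(\theta,u)=0$ is
$$\dot w=-Jw,\qquad J=\begin{pmatrix}0&-\alpha G\\ \tau\alpha S&\tau\kappa H\end{pmatrix}.\tag{2}$$
For a nondegenerate classifier, $V(\theta,\cdot)$ has a local maximizer $u(\theta)=-(\alpha/\kappa)H^{-1}S\theta+o(|\theta|)$. *Best-response training* inserts this into the first equation of (1), giving
$$\dot\theta=-\varphi''(1)M\theta+o(|\theta|).\tag{3}$$
"Stable" will mean locally exponentially stable.

**Proposition 1.** Let the classifier be nondegenerate.

(a) The point $w=0$ is a Nash equilibrium and a strict local Stackelberg equilibrium.

(b) If $J$ has a negative real eigenvalue, this point is unstable for (1). It is also unstable for gradient descent-ascent and aggressive extra-gradient, with any constant step sizes and any heavy-ball or Nesterov momentum.

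(c) If $\det M<0$, then (b) applies for every divergence and every $\tau$, and best-response training is also unstable.

*Proof.* (a) We have $V(\theta,0)=0$ for every encoder and classifier, while $V(0,u)\le0$ because $\varphi^*(t)\ge t$. The source error is already minimal, so this is a Nash equilibrium. Moreover,
$$V(\theta,u(\theta))=\tfrac12\varphi''(1)\,\theta^{\top}S^{\top}H^{-1}S\theta+o(|\theta|^2).$$
The blocks of $S$ sum to $G_{\mathbb R^d}^{\top}$, so $S$ is injective and this quadratic form is positive definite.

(b) Write (1) as $\dot w=-X(w)$, and let $-\lambda<0$ be the eigenvalue. It makes the flow unstable. An extra-gradient step is $w\mapsto w-\eta X(w-\gamma X(w))$, with $\eta>0$ and $\gamma\ge0$. Its linearization multiplies the eigenvector by $1+c$, where $c=\eta\lambda(1+\gamma\lambda)>0$. With momentum $\beta$, the characteristic polynomial is $x^2-(1+c+\beta)x+\beta$ or $x^2-(1+c)((1+\beta)x-\beta)$. Both equal $-c$ at $x=1$, so both have a root above $1$.

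(c) A Schur complement gives $\det J=\det(\tau\kappa H)\det(\varphi''(1)M)<0$. A real matrix with negative determinant has a negative real eigenvalue. Apply this to $J$ and to $M$. ∎

The instabilities below therefore occur at the correct solution of the game.

**Lemma 1 (perturbing cells).**

(a) If $H_K$ is invertible and the mass of $K_n\triangle K$ tends to zero, then $M_{K_n}\to M_K$.

(b) Any set $K$, possibly empty, can be enlarged by arbitrarily little mass so that $H_K$ becomes invertible and $M_K$ changes arbitrarily little.

(c) If a nondegenerate classifier has $\det M<0$, then so does a nondegenerate two-layer Leaky-ReLU classifier with the same number of categories.

*Proof.* Part (a) holds because the three defining integrals converge.

For (b), let $\mathcal N\subset\mathcal F$ consist of the functions that vanish almost everywhere on $K$. Choose $\dim\mathcal N$ points at which evaluation is an isomorphism on $\mathcal N$, and add balls of radius $r$ around them. The normal equations tested against $\mathcal N$ involve only these balls. Divide those equations by $r^d$.

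As $r\to0$, the system converges to an invertible one, which prescribes the old fit on $K$ and interpolation at the chosen points. The coefficients of the fit therefore converge. The balls have vanishing mass, so the new matrix tends to $M_K$.

For (c), choose compact subsets of the cells that carry nearly all the mass. Two-layer networks with a continuous nonpolynomial activation approximate continuous functions uniformly on compact sets [13]. Some network therefore has the right argmax on these subsets, and (a) applies. ∎

### Rectified Heads with Few Categories

The kink hyperplanes of a rectified head cut $\mathbb R^d$ into open convex *regions*. The relatively open faces of codimension one are called *walls*.

**Theorem 1.** Let $d\ge2$, let the head be rectified, and let $p$ be non-Gaussian. For every $k\ge2$, some nondegenerate two-layer Leaky-ReLU classifier with $k$ categories has $\det M<0$.

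*Proof.* There is a region $R$ on which $U$ is not quadratic. Otherwise the continuous function $\nabla^2U$ would take finitely many values, hence be constant.

The $a_i$ span $\mathbb R^d$, so $R$ contains no line and the normals of its walls span $\mathbb R^d$. Some wall therefore has an outward unit normal $\nu$ such that
$$f=s_v,\qquad v=M_0^{-1}\nu,$$
is not affine on $R$. Fix a closed $(d-1)$-dimensional ball $Q$ in this wall, and let $\bar q$ be its $p$-weighted centroid.

*Step 1: affine interpolants of $f$ with nodes in $R$ can be arbitrarily large at $\bar q$.* Choose three collinear points $z_1,z_2,z_3\in R$ on which $f$ is not affine. Since $d\ge2$, a small translation makes their line miss $\bar q$. Choose an affine function $\ell_*$ that vanishes on the line but not at $\bar q$.

Complete $z_1,z_2$ to $d$ affinely independent points of $R\cap\{\ell_*=0\}$. Let $\ell_0$ be an affine function matching $f$ at them, so that $f(z_3)\ne\ell_0(z_3)$. Adding a node $z\in R$ off the hyperplane gives the interpolant
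$$\ell=\ell_0+\frac{f(z)-\ell_0(z)}{\ell_*(z)}\,\ell_*.$$
As $z\to z_3$ from the appropriate side, $\ell(\bar q)\to+\infty$. We can therefore fix $d+1$ nodes for which
$$\tfrac32\int_Q(f-\ell)\,p<-1.\tag{4}$$

*Step 2: a thin layer turns this error into a gradient.* Let $D_r$ be the union of the balls of radius $r$ around the nodes. As in FIG. 1, put
$$K=D_r\cup\{q+y\nu:\ q\in Q,\ 0<y<t\}.$$
For small $r$ and $t$, only one hidden unit changes slope on $K$. The restriction of $\mathcal F$ to $K$ is spanned by the affine functions and $Y=y_+/t$, where $y$ is signed distance from the wall's hyperplane.

Write the fit of a smooth function $\tilde f$ on $K$ as $\tilde\ell+cY$. Divide the normal equation for $Y$ by $t$, and let $t\to0$. The equations converge to the invertible system
$$\tilde\ell=\text{the affine fit of }\tilde f\text{ on }D_r,\qquad \tfrac12\int_Q(\tilde\ell-\tilde f)\,p+\tfrac c3\int_Qp=0.$$
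Since $\int_K\nabla Y\,p\to\nu\int_Qp$, the term $cY$ contributes $\frac32\nu\int_Q(\tilde f-\tilde\ell)\,p$ to the integrated gradient.

Now let $r\to0$. The affine fit converges to the interpolant at the nodes, and $M_{D_r}\to0$. The matrix of the complement of $K$ tends to $M_0$. Applying this to the components of $s$, the iterated limit is
$$M_K+M_{K^c}\to M_0+\nu\omega^{\top},\qquad\text{where }\ \omega\cdot v=\tfrac32\int_Q(f-\ell)\,p.$$
Its determinant is $(1+\omega\cdot v)\det M_0$, which is negative by (4).

Lemma 1(b) makes $H_K$ invertible and supplies $k-2$ further cells with negligible effect. Lemma 1(a) and (c) finish the proof. ∎

No increase in the width of the head removes this instability.

### The Exact Criterion

Analytic heads have no kinks to exploit, so we place cells along the zero set of a head instead. Call a point *regular* if $\psi$ is smooth near it and $\nabla\psi$ has rank $d$ there.

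**Definition.** A *witness* for a smooth function $f$ consists of $F\in\mathcal F$ and regular points $z_1,\dots,z_N$ such that:

- $F(z_i)=0$ and $\nabla F(z_i)\ne0$ for every $i$;
- the vectors $(\psi(z_i),f(z_i))\in\mathbb R^{N+1}$ are linearly independent.

For $f\notin\mathcal F$, the second condition says that only multiples of $F$, among all elements of $\mathcal F\oplus\mathbb Rf$, vanish at all these points.

**Lemma 2 (existence of witnesses).** Let $d\ge2$. A smooth function $f$ has a witness if (a) the head is analytic and $f\notin\mathcal F$, or (b) the head is rectified and $f$ is affine and nonconstant.

*Proof of (a).* Call a tuple $\mathbf z=(z_1,\dots,z_N)$ *unisolvent* if $D(\mathbf z)=\det(\psi(z_1),\dots,\psi(z_N))\ne0$. Such a tuple has a Lagrange basis $L_1,\dots,L_N$ of $\mathcal F$, an interpolant $I_{\mathbf z}f$, and an error $r=f-I_{\mathbf z}f$.

Since $\sum_jL_j=1$, the vectors $\nabla L_j(z_i)$ with $j\ne i$ span $\mathbb R^d$ whenever $z_i$ is regular. The expression $D(\mathbf z)\nabla L_j(z_i)$ is analytic in $\mathbf z$. It is not identically zero for some pair $i\ne j$, and hence, by permuting the nodes, for every such pair. A dense set of tuples is therefore unisolvent and regular, with $\nabla L_j(z_i)\ne0$ for all $i\ne j$.

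Suppose there is no witness, and take a tuple in this set. For $j\ne i$, the error $r$ must vanish on $\{L_j=0\}$ near $z_i$. Otherwise, replacing $z_j$ by a point there with $r\ne0$ would give a witness with $F=L_j$. Thus $\nabla r(z_i)$ is parallel to every $\nabla L_j(z_i)$ with $j\ne i$. Since $d\ge2$, it is zero. By continuity, $\nabla r(z_i)=0$ for all unisolvent tuples.

Differentiating the interpolation conditions shows that moving $z_i$ with velocity $a$ changes $I_{\mathbf z}f$ at rate $(a\cdot\nabla r(z_i))L_i=0$. So the interpolant is locally independent of its nodes, and it agrees with $f$ near each node. Every point belongs to a unisolvent tuple, because $\psi$ never vanishes and its values span $\mathbb R^N$. Hence $f$ agrees locally with elements of $\mathcal F$ everywhere. Analytic continuation gives $f\in\mathcal F$, a contradiction.

*Proof of (b).* Each unit has its own kink, so $f\notin\mathcal F$. Put
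$$F=\sum_i\sigma(a_i\cdot z+b_i)-c.$$
This function is convex and has a kink on every line, so it is unbounded above on every line. Take $c$ so large that $F$ has both signs on every kink hyperplane. Avoiding finitely many values of $c$, we may assume that $F$ vanishes identically on no face of the arrangement. Its zero set then meets faces of codimension at least two in dimension at most $d-3$, and misses them if $d=2$.

The set $\{F\le0\}$ is a full-dimensional polyhedron containing no line, so its facets are connected through ridges. Consequently, the regions that meet $\{F=0\}$ are connected through common walls. Each kink hyperplane also contains a wall on which $F$ changes sign, and both regions next to that wall meet $\{F=0\}$.

Let $\tilde F\in\mathcal F\oplus\mathbb Rf$ vanish at all zeros of $F$ that lie in regions. On each region containing such a zero, both functions are affine, so $\tilde F$ is a multiple of $F$. Continuity across walls makes the multiplier a single constant $\lambda$.

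Thus $\tilde F-\lambda F$ vanishes on both sides of a wall in every kink hyperplane. Its coefficient on every hidden unit is therefore zero. It is then affine and vanishes on an open set, so it is zero. The vectors $(\psi,f)$ at these zeros of $F$ thus span an $N$-dimensional space, and any $N$ independent ones give a witness. ∎

**Lemma 3 (thin categories).** Suppose that some $s_v\notin\mathcal F$ has a witness. Then there are a basis $\nu_1,\dots,\nu_d$ of $\mathbb R^d$ and nonzero vectors $\omega_1,\dots,\omega_d$ with the following property. For each $i$, each integer $n\ge1$ and each $x\in[-n,n]$, the matrix $x\nu_i\omega_i^{\top}$ is a limit of sums $\sum_{l=1}^nM_{K_l}$. The sets $K_l$ are disjoint, each $H_{K_l}$ is invertible, and their total mass tends to zero.

*Proof.* Near each witness point use smooth coordinates $(q,y)$ with $y=F$. Let $\Sigma$ be a union of small disjoint closed discs in $\{y=0\}$, one around each point. Let $d\mu$ be $p$ times the coordinate Jacobian times $dq$ on $\Sigma$, and put
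$$\nu=\int_\Sigma\nabla F\,d\mu.$$
Take the first disc small and the others much smaller. Then $\mu(\Sigma)<3$, and the direction of $\nu$ is as close as desired to that of $\nabla F(z_1)$.

Write $\mathcal F=\mathbb RF\oplus\mathcal F'$ with $1\in\mathcal F'$. By the witness property, $\mathcal F'\oplus\mathbb Rs_v$ embeds in $L^2(\mu)$. Let $\zeta$ be the residual of $s_v$ after projection on $\mathcal F'$, normalized in $L^2(\mu)$. Put $\omega=\int_\Sigma\zeta s\,d\mu$. Then $\omega\cdot v>0$.

For a real number $c$ and small $t>0$, define the disjoint sets
$$K_l=\{(q,y):\ q\in\Sigma,\ |y/t-l-c\zeta(q)|<\tfrac12\},\qquad l=1,\dots,n.$$
On $K_l$, use $Y=F/t-l$ together with a basis of $\mathcal F'$. As $t\to0$, the measure $p\,dz/t$ converges in the coordinates $(q,Y)$. In the limit, $q$ has measure $\mu$, and $Y-c\zeta(q)$ is independently uniform on $(-\frac12,\frac12)$.

In this limit, $Y$ is orthogonal to $\mathcal F'$, has squared norm $c^2+\mu(\Sigma)/12$, and has inner product $c\omega$ with $s$. The limiting Gram matrix is invertible, so the coefficients of the fit converge. The $\mathcal F'$ part contributes $O(t)$ to $M_{K_l}$, whereas $\int_{K_l}\nabla Y\,p\to\nu$. Hence
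$$M_{K_l}\longrightarrow\frac{c}{c^2+\mu(\Sigma)/12}\,\nu\omega^{\top}.\tag{5}$$
Since $\mu(\Sigma)<3$, the scalar factor takes every value in $[-1,1]$.

It remains to obtain a basis of vectors $\nu$. The point $z_1$ is regular and $1\in\mathcal F$, so we can change $\nabla F(z_1)$ by any small vector while keeping $F(z_1)=0$. The other zeros persist by the implicit function theorem, and linear independence is an open condition. This gives $d$ witnesses with independent gradients at $z_1$. Apply the construction to each. ∎

By (5), a category of vanishing mass can have a nonvanishing effect on the encoder, with either sign.

**Theorem 2 (exact criterion).** Let $d\ge2$, and let the head be analytic or rectified.

(a) If every component of $s$ belongs to $\mathcal F$, then $M=M_0$ for every nondegenerate classifier, and best-response training is stable.

(b) Otherwise, some nondegenerate two-layer Leaky-ReLU classifier has $\det M<0$.

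For a rectified head, (b) holds for every $p$.

*Proof.* In case (a), $\Pi_Ks_v=s_v$ on every cell. Thus $Mv=\int\nabla s_v\,p$ does not depend on the classifier, and it equals $M_0v$. Stability follows from (3).

For a rectified head, the only smooth elements of $\mathcal F$ are constants. No probability density has constant score, so (a) cannot occur. Theorem 1 proves (b) for rectified heads and non-Gaussian $p$. In every remaining case, Lemma 2 gives a witness for some $s_v\notin\mathcal F$.

Let $\mathcal M$ be the closure of the set of matrices $M$ of nondegenerate classifiers. Carve the sets of Lemma 3 out of the cells of such a classifier, and make them new categories. By Lemma 1(a), $\mathcal M$ is invariant under adding $x\nu_i\omega_i^{\top}$. It therefore contains $M_0+\sum_ix_i\nu_i\omega_i^{\top}$ for all $x\in\mathbb R^d$.

Put $\Gamma_{il}=\omega_i^{\top}M_0^{-1}\nu_l$. Writing $\Gamma_I$ for principal submatrices, we have
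$$\det\Big(M_0+\sum_ix_i\nu_i\omega_i^{\top}\Big)=\det M_0\sum_{I\subset\{1,\dots,d\}}\det\Gamma_I\prod_{i\in I}x_i.\tag{6}$$
No row of $\Gamma$ is zero, because the $\nu_l$ form a basis. The directed graph of its nonzero entries therefore has a cycle, possibly a loop.

Let $I$ be the vertex set of a shortest cycle. There are no other arcs within $I$. So $\det\Gamma_I\ne0$, and the principal minors of all nonempty proper subsets of $I$ vanish. With $x_i=0$ outside $I$, the sum in (6) is $1+\det\Gamma_I\prod_{i\in I}x_i$, which can be made negative. Lemma 1(c) completes the proof. ∎

The optimal discriminator for a small translation $\theta$ is, to first order, a constant plus a multiple of $s_\theta$. Condition (a) is thus the first-order form of the representability assumption in [1]. A single head needs no such assumption, since $M_0$ is always positive definite.

### Number of Categories

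**Theorem 3.** Use the affine head. Fix a nonzero, smooth, compactly supported $W$, and let $p_\delta\propto\exp(-|z|^2/2-\delta W)$. For all sufficiently small $\delta>0$:

(a) Every nondegenerate classifier with $k$ categories satisfies $\|M-I\|\le2k\delta\|\nabla W\|_\infty$. Best-response training is therefore stable if $k<1/(2\delta\|\nabla W\|_\infty)$.

(b) If $d\ge2$, some nondegenerate classifier with at most $C_W/\delta$ categories has $\det M<0$, where $C_W$ is independent of $\delta$.

*Proof.* (a) For a unit vector $v$, put $f=v\cdot\nabla W$. Let $\pi_j$ be the mass of $C_j$, and let $\beta_j$ be the slope of $\Pi_{C_j}f$. Since $s_v=v\cdot z+\delta f$,
$$Mv=v+\delta\sum_j\pi_j\beta_j.$$
Every one-dimensional marginal of $p_\delta$ has density at most $b=e^{2\delta\|W\|_\infty}/\sqrt{2\pi}$. Conditional on $C_j$, its density is at most $b/\pi_j$, so its variance is at least $\pi_j^2/(12b^2)$. Hence
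$$\frac{\pi_j^2|\beta_j|^2}{12b^2}\le\operatorname{Var}_{C_j}(\beta_j\cdot z)\le\operatorname{Var}_{C_j}f\le\|\nabla W\|_\infty^2.$$
For small $\delta$ we have $\sqrt{12}\,b\le2$. Summing over $j$ proves (a).

(b) Choose $v$ for which $f$ is not affine. A witness for $f$ is also a witness for $s_v$, for every $\delta>0$. In Lemma 3, fix the witnesses and discs using the weight $p_0$.

The normalized residual $\zeta$ is that of $f$, and $\omega=\delta\int\zeta\nabla W\,d\mu$. As $\delta\to0$, the $\nu_i$ therefore converge to a basis $\bar\nu_i$, and the vectors $\omega_i/\delta$ converge to nonzero vectors $\bar\omega_i$. Also $M_0\to I$, by (a).

The argument following (6) gives numbers $\bar x_i$ with $\det(I+\sum_i\bar x_i\bar\nu_i\bar\omega_i^{\top})<0$. Take $x_i=\bar x_i/\delta$. By Lemma 3, this needs only $1+\sum_i\lceil|\bar x_i|/\delta\rceil$ categories. ∎

The restriction $d\ge2$ cannot be dropped. For $d=1$ and the affine head,
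$$M=\sum_j\pi_j\,\frac{\operatorname{Cov}_{C_j}(z,U')}{\operatorname{Var}_{C_j}z}.$$
This is positive for every nondegenerate classifier whenever $U'$ is strictly increasing. Log-concavity plays a similar role in scalar quantization [12].

### Finite Learning Rates and Linear Classifiers

At a finite learning-rate ratio, convex cells already force rigidity, and even the mean of the features matters.

**Theorem 4.** Let $d\ge2$, use the affine head, and fix a divergence and a ratio $\tau>0$. If $p$ is a centered Gaussian, then (1) is stable for every nondegenerate classifier. For every other $p$, some nondegenerate linear classifier gives $J$ a negative real eigenvalue.

*Proof.* Let $E=(0\ \ I)$, so that $z=E\psi$ and $G_{C_j}=\pi_jE$. If $s=Pz$ with $P$ positive definite, then $S_{C_j}=H_{C_j}E^{\top}P$. Along (2),
$$\frac d{dt}\Big(\theta^{\top}P\theta+\frac1\tau\sum_j\pi_ju_j^{\top}H_{C_j}^{-1}u_j\Big)=-2\kappa\sum_j\pi_j|u_j|^2.$$
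A trajectory with $u\equiv0$ has $S\theta=0$, hence $\theta=0$. LaSalle's principle gives stability of (2), and thus of (1).

For the converse, define for $\lambda>0$
$$T_K(\lambda)=\tau\alpha^2G_K(\lambda I+\tau\kappa H_K)^{-1}S_K.$$
By a Schur complement, $\det(\lambda I+J)$ has the sign of $\det(\lambda I+\sum_jT_{C_j}(\lambda))$. It is positive for large $\lambda$, so it suffices to make it negative for one $\lambda>0$.

*Step 1: one convex cell is enough.* Let $K$ be a convex body, and put $\Delta=\operatorname{dist}(\cdot,K)^2$. As logits, use zero and the tangent planes of $\Delta$ at the first $n$ points of a dense sequence in $K^c$. Discard cells of zero mass. As $n\to\infty$, the zero logit's cell converges to $K$, and the winning slope at each $z$ converges to $\nabla\Delta(z)$.

Outside $K$, each level set of $\nabla\Delta$ lies in a hyperplane. Two independent samples outside $K$ therefore almost surely fall in different cells for all large $n$. So the largest mass $\pi_{\max}$ among the other cells tends to zero. Their matrices $T_{C_j}(\lambda)$ have total norm at most $\lambda^{-1}\tau\alpha^2\pi_{\max}\int|\psi||s|\,p$, which tends to zero. It thus suffices to find $K$ and $\lambda>0$ with
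$$\det(\lambda I+T_K(\lambda))<0.\tag{7}$$

*Step 2: a Gaussian with mean $\bar z\ne0$.* Put $z_0=\bar z/2$, so that $z_0\cdot s(z_0)<0$. Let $K$ be a ball of mass $\pi_K$ around $z_0$, and take $\lambda=\pi_Kx$. As the ball shrinks, the determinant in (7), divided by $\pi_K^d$, tends to
$$x^{d-1}\Big(x+\frac{\tau\alpha^2\,z_0\cdot s(z_0)}{x+\tau\kappa(1+|z_0|^2)}\Big).$$
This is negative for small $x>0$.

*Step 3: a non-Gaussian density.* As $\lambda\to0$,
$$T_K(\lambda)\to\varphi''(1)\,\pi_K\operatorname{Cov}_K(z)^{-1}\operatorname{Cov}_K(z,\nabla U).$$
We therefore seek $\det\operatorname{Cov}_K(z,\nabla U)<0$. This determinant is invariant under affine changes of coordinates.

Since $U\to\infty$, minimizing $U-\varepsilon|z|^2$ on a large ball, with $\varepsilon$ small, produces a point where $\nabla^2U$ is positive definite. If $D^3U$ vanished at all such points, the set where $\nabla^2U$ equals that value would be open and closed, and $p$ would be Gaussian. So we may choose coordinates with $\nabla^2U(0)=I$ and $D^3U(0)\ne0$.

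A nonzero cubic form is nonconstant on the connected unit sphere, so it has a nonzero tangential derivative. After an orthogonal change of coordinates, the numbers $c_i=\partial_1^2\partial_iU(0)$ satisfy $c_2>0$.

Let $x$ be uniform on $\{0\le x_2\le1-|x_1|\}\times[-1,1]^{d-2}$. Let $K$ be the image of this prism under $z_1=\varepsilon x_1$ and $z_i=\rho\varepsilon^2x_i$ for $i\ge2$. On $K$,
$$\partial_iU(z)-\partial_iU(0)=z_i+\tfrac12c_iz_1^2+O(\varepsilon^3).$$
After positive row and column scalings, the covariance converges as $\varepsilon\to0$ to $\operatorname{Cov}(x,y)$. Here $y_1=x_1$, and $y_i=\rho x_i+c_ix_1^2/2$ for $i\ge2$.

Each row except the second has only a positive diagonal entry. Direct integration gives $\operatorname{Var}x_2=1/18$ and $\operatorname{Cov}(x_2,x_1^2)=-1/45$. The second diagonal entry is therefore $\rho/18-c_2/90$. Any $0<\rho<c_2/5$ makes the determinant negative. ∎

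For Gaussian features and the KL or Jensen–Shannon divergence, affine heads contain the optimal discriminator for every $\theta$. Step 2 thus gives instability even under the full representability assumption of [1].

### A Global Collapse and a Repair

The preceding constructions use rare categories and give local conclusions. The next example has two equally likely categories and follows training far from equilibrium.

**Proposition 2.** Let $d=1$ and $h=\operatorname{sign}$, and use affine heads with the Jensen–Shannon or Pearson divergence. For every symmetric density $p_0$ satisfying our assumptions and every $\varepsilon\in(0,1)$, some density $p$ within total variation $\varepsilon$ of $p_0$ has the following property. Best-response training from any sufficiently small $\theta\ne0$ reaches and keeps target error at least $\frac12-\varepsilon$. With a single head, it converges to zero error from every start.

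*Proof.* Choose $L$ so that $[-L,L]$ has $p_0$-mass at least $1-\varepsilon$. Put
$$p=(1-\varepsilon)p_0+\tfrac\varepsilon2\big(\mathcal N(R,1)+\mathcal N(-R,1)\big),\qquad r(x)=\mathbb E[\xi-x\mid\xi>x].$$
On $[-L,L]$ we have $r\ge\varepsilon(R-L)/2$ and $r'=rp/\Pr(\xi>x)-1\ge rp-1$. For large $R$, the function $r$ is strictly increasing there.

Each head maximizes a strictly concave function that tends to $-\infty$ at infinity. Maximize first over the intercept. The derivative in the slope, at slope zero, is then a positive multiple of the source mean minus the target mean in that cell. The optimal slope $\beta_j$ has this sign. The intercept equation turns (1) into
$$\dot\theta=\sum_j\beta_j\int_{C_j}A'(u_j\cdot\psi)\,p,\qquad\text{with }A'>0.$$

The two differences of means are $r(0)-r(-\theta)$ and $r(\theta)-r(0)$. Both have the sign of $\theta$ when $0<|\theta|\le L$. Thus $|\theta|$ passes $L$ and never returns, and the target error is then at least $(1-\varepsilon)^2/2$. With a single head, the difference of means is $-\theta$, so $\theta\to0$. ∎

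Making the discriminator continuous removes the boundary term. Suppose that the classifier has Lipschitz logits $\ell_j$, and let
$$\rho_j=\min\{1,(\ell_j-\max_{i\ne j}\ell_i)_+\}.$$
Use a discriminator in the span of the components of $\psi,\rho_1\psi,\dots,\rho_k\psi$, parametrized by a basis. Backpropagate through $\rho_j$ to the encoder. Wherever the margin is at least one, each category still has its own freely chosen head.

**Proposition 3.** With this discriminator, the zero-error equilibrium of the training flow is stable for every $p$, every classifier with Lipschitz logits, every divergence and every $\tau>0$.

*Proof.* The enlarged features form one locally Lipschitz head, so $G=S^{\top}$ and the argument of [4] applies. Along (2), the derivative of $|\theta|^2+|u|^2/\tau$ is $-2\kappa u^{\top}Hu$. Since $H$ is positive definite and $S$ is injective, LaSalle's principle gives stability. ∎

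These results do not model sampling noise, spectral normalization or movement of the hidden layer. They rely on positive density at decision boundaries, and they do not estimate how often instability occurs on real tasks. For two categories, [1] also allows a single head, whereas our two-category statements concern its per-category formula. Nothing here contradicts the existence of the equilibrium asserted in [1].

## CLAIMS

Under the standing assumptions of the translation model, with $d\ge2$, the following have been proved.

**1.** For analytic or rectified heads, best-response training is stable at the zero-error equilibrium for every nondegenerate classifier if and only if the head space contains every component of the score.

**2.** When the condition of claim 1 fails, one two-layer classifier makes that equilibrium unstable for all the divergences considered and all constant learning rates, momenta and aggressive extra steps.

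**3.** For rectified heads of any width, the condition of claim 1 always fails. Any number $k\ge2$ of categories suffices for instability if the density is not Gaussian.

**4.** For affine heads and the perturbations $p_\delta$ of Theorem 3, the least number of categories that destabilizes best-response training is $\Theta(1/\delta)$.

**5.** For affine heads and any finite learning-rate ratio, the training flow is stable for every nondegenerate linear classifier if and only if the density is a centered Gaussian.

**6.** For classifiers with Lipschitz logits, gating the heads by the margin makes the training flow stable for every density.
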